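\documentclass[11pt,letterpaper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathcal H}
\newcommand{\E}{\mathcal E}
\newcommand{\CA}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\cF}{\mathscr F}
\newcommand{\Ad}{\mathscr A}
\newcommand{\conv}{\boxtimes}
\newcommand{\ket}[1]{|#1\rangle}

\title{\bfseries Submodularity of quantum convolution entropy\\ from data processing}
\author{Claude}
\date{Autonomous unpublished manuscript}

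\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Goodarzi's submodularity theorem for weighted convolutions of independent quantum states in odd prime local dimension. The theorem says that the entropy gains over a fixed admissible block of inputs extend to a normalized, monotone, submodular set function, and hence obey all fractional-cover inequalities among admissible sets. The original proof passes through characteristic kernels and a separable state on doubled registers. We stay on the input registers and delete terms from the Weyl expansion of the product state. Each entropy increment is then a difference of two relative entropies, and monotonicity and submodularity take one application of data processing each. Whenever the balanced binary convolution exists, the method also gives the difference form of the quantum Ruzsa triangle inequality.
\end{abstract}

\section{Introduction}

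Many inequalities for the sizes of sumsets have analogues for the entropies of sums of independent random variables \cite{Ruzsa,Tao}. A basic one goes back to Kaimanovich and Vershik \cite{KV}: if $X,Y,Z$ are independent and take values in a finite abelian group, then
\begin{equation}\label{classical}
 H(X+Y+Z)-H(Y+Z)\le H(X+Y)-H(Y).
\end{equation}
Madiman \cite{Madiman} treated this as a submodularity property and proved it by data processing. Madiman, Marcus, and Tetali \cite{MMT} used submodularity to obtain Pl\"unnecke--Ruzsa inequalities for arbitrary fractional covers.

Bu, Gu, and Jaffe \cite{BGJPNAS,BGJGaussians} introduced a convolution of qudit states. They later conjectured that it satisfies an analogue of \eqref{classical} and a Ruzsa triangle inequality \cite{BGJRuzsa}. Goodarzi \cite{Goodarzi} proved both conjectures. He fixes states $\rho_i$ and nonzero weights $q_i\in\Z_d$, and defines a convolution $\CA_A$ for each index set $A$ that is \emph{admissible}, meaning that $\sum_{i\in A}q_i^2$ is a nonzero square. His main theorem extends the entropy gains of these states to a polymatroid rank function. The extension has to cover the inadmissible sets too, although no convolution is attached to them.

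In this paper we derive that theorem directly from the data-processing inequality. No result of \cite{Goodarzi} is assumed.

\subsection{Main results}

Let $d$ be an odd prime. For arbitrary $n$-qudit input states we prove the following.
\begin{itemize}
\item We reprove \cite[Theorem 4.1]{Goodarzi} in full (Theorem~\ref{main}). For any nonzero weights and any admissible $R$, the gain $J\mapsto S(\CA_{R\cup J})-S(\CA_R)$, defined when $R\cup J$ is admissible, has a normalized, monotone, submodular extension to all $J$ disjoint from $R$. The fractional-cover inequalities follow, with no condition on intermediate sets.

\item If $2s^2=1$ in $\Z_d$, then
\[
 S(\rho\conv_{s,-s}\tau)+S(\sigma)\le S(\rho\conv_{s,-s}\sigma)+S(\sigma\conv_{s,-s}\tau)
\]
(Corollary~\ref{difference}). This is the triangle inequality for differences. As observed in \cite[Remark 5.5]{Goodarzi}, its sign pattern does not come from any single choice of weights.
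\end{itemize}

\subsection{Proof method}

The idea is easiest to see for independent random variables $X_i$ in $\Z_d^n$. Instead of passing to the sum $\sum_{i\in A}q_iX_i$, keep all the variables, but resample those in $A$ uniformly subject to the value of that sum. With $D=d^n$, the new joint law has entropy
\[
 H\Big(\sum_{i\in A}q_iX_i\Big)+(|A|-1)\log D+\sum_{i\notin A}H(X_i).
\]
For quantum inputs, a random Weyl displacement does the resampling. It turns $\bigotimes_i\rho_i$ into a state $\sigma_A$, and it makes sense for every nonempty $A$. When $A$ is admissible, $S(\sigma_A)$ is given by the same formula, with $S(\CA_A)$ as its first term. In general we define $h(A)$ by subtracting the other two terms from $S(\sigma_A)$. Then, for $j\notin A$,
\[
 h(A\cup\{j\})-h(A)=S(\sigma_A\Vert\sigma_{A\cup\{j\}})-S(\rho_j\Vert I/D).
\]
Discarding every register but $j$ shows that this increment is nonnegative. Resampling a larger block shows that it can only decrease as $A$ grows. These two facts give the theorem.

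The proof in \cite{Goodarzi}, the only earlier one we know of, attaches a $D^2\times D^2$ kernel to each state and constructs $\CA_A$ by the quantum Bochner and Schur product theorems. It finds the spectrum of the kernel by a Gram-matrix computation. A second such computation matches Hadamard products of kernels with the marginals of a separable state on doubled registers. Strong subadditivity and the nonnegativity of conditional entropy for separable states complete the argument. Data processing is equivalent to strong subadditivity, so our analytic input is of the same depth. The saving is in the reduction to it, which needs no kernels, Gram matrices, added registers, or separability.

The tools we use are known. Comparing entropies by data processing under commuting conditional expectations is the mechanism behind strong subadditivity for commuting squares, due to Petz \cite{Petz}; see also \cite{AM,GJL}. The homomorphism in Proposition~\ref{factor} appears in \cite{Goodarzi}, where it serves to realize $\CA_A$ as a channel output. Our contribution is to observe that all the convolution entropies can be read off from commuting conditional expectations of the input state itself.

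\paragraph{Organization of the paper.}
Section~\ref{prelim} sets up notation and states the two standard facts that we quote. Section~\ref{method} introduces the states $\sigma_A$, and Section~\ref{mainsec} proves the theorem. Section~\ref{consequences} treats the three-input inequalities, and Section~\ref{conclusion} records where each hypothesis is used.

\section{Preliminaries}\label{prelim}

Fix an odd prime $d$ and an integer $n\ge1$, and put
\[
 \HH=(\C^d)^{\otimes n},\qquad D=d^n,\qquad V=\Z_d^n\times\Z_d^n,\qquad \omega=e^{2\pi i/d}.
\]
Weights and exponents of $\omega$ are computed in the field $\Z_d$. We write $S(\sigma)=-\Tr\sigma\log\sigma$ for the entropy and $S(\sigma\Vert\tau)=\Tr\sigma(\log\sigma-\log\tau)$ for the relative entropy. Logarithms are taken on supports, and the support of $\sigma$ will always lie in that of $\tau$.

We quote two facts. The first is the \emph{data-processing inequality} \cite{Lindblad}: every channel (completely positive trace-preserving map) $\Phi$ satisfies
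\begin{equation}\label{dpi}
 S(\Phi(\sigma)\Vert\Phi(\tau))\le S(\sigma\Vert\tau).
\end{equation}
The second is the elementary fact that every unital $*$-homomorphism $M_D(\C)\to M_{Dk}(\C)$ is unitarily equivalent to $T\mapsto T\otimes I_k$.

\subsection{Weyl operators and characteristic functions}

For $u,v,a\in\Z_d^n$, let $Z^u\ket a=\omega^{u\cdot a}\ket a$ and $X^v\ket a=\ket{a+v}$. The Weyl operators $w(u,v)=\omega^{-u\cdot v/2}Z^uX^v$ satisfy
\begin{equation}\label{weyl}
 w(z)w(z')=\omega^{[z,z']/2}w(z+z'),\qquad w(z)^\dagger=w(-z),\qquad \Tr w(z)=D\,\delta_{z,0},
\end{equation}
where $[(u,v),(u',v')]=u\cdot v'-v\cdot u'$ is a nondegenerate alternating form on $V$. They are an orthogonal basis of the operators on $\HH$, and the expansion of an operator $T$ is
\begin{equation}\label{expansion}
 T=\frac1D\sum_{z\in V}\Xi_T(z)\,w(z),\qquad \Xi_T(z)=\Tr[T\,w(-z)].
\end{equation}

\subsection{Discrete quantum convolution}

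Let $\cI$ be a finite nonempty set. For each $i\in\cI$, fix a state $\rho_i$ on $\HH$ and a weight $q_i\in\Z_d^\times$. Write $\Ad$ for the family of admissible sets, that is, the $A\subseteq\cI$ with $\sum_{i\in A}q_i^2=c_A^2$ for some $c_A\in\Z_d^\times$. Such sets are nonempty. For $A\in\Ad$ and either choice of $c_A$, the \emph{globally weighted convolution} \cite[Eq.~(3.8)]{Goodarzi} is the operator $\CA_A$ on $\HH$ determined by
\begin{equation}\label{convolution}
 \Xi_{\CA_A}(z)=\prod_{i\in A}\Xi_{\rho_i}(q_iz/c_A).
\end{equation}
Proposition~\ref{factor} will show in passing that $\CA_A$ is a state whose entropy does not depend on the choice of root. Two inputs $\sigma,\tau$ with nonzero weights $s,t$, where $s^2+t^2=1$ and the root is $1$, give the binary convolution of \cite{BGJPNAS,BGJRuzsa}:
\begin{equation}\label{binary}
 \Xi_{\sigma\conv_{s,t}\tau}(z)=\Xi_\sigma(sz)\,\Xi_\tau(tz).
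\end{equation}

\section{The Weyl-projection method}\label{method}

From now on we work on $\HH^{\otimes\cI}$, with the product state and the operator basis
\[
 \rho=\bigotimes_{i\in\cI}\rho_i,\qquad W(x)=\bigotimes_{i\in\cI}w(x_i),\quad x=(x_i)\in V^{\cI}.
\]
We show that restricting a Weyl expansion to a subspace is a channel (Proposition~\ref{projection}), and that a suitable restriction of $\rho$ contains $\CA_A$ as a tensor factor (Proposition~\ref{factor}).

\begin{definition}[Weyl projection]
For a subspace $L\subseteq V^{\cI}$, let $\E_L$ be the linear map that fixes $W(x)$ for $x\in L$ and sends $W(x)$ to zero for $x\notin L$.
\end{definition}

It is immediate that $\E_K\E_L=\E_{K\cap L}$.

\subsection{Projections as channels}

The next statement is a standard property of group averages \cite{GMS,GJL}. We include the proof.

\begin{proposition}\label{projection}
The map $\E_L$ is a channel, and every state $\sigma$ on $\HH^{\otimes\cI}$ satisfies
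\begin{equation}\label{gain}
 S(\E_L\sigma)-S(\sigma)=S(\sigma\Vert\E_L\sigma).
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{weyl}, $W(y)W(x)W(y)^\dagger=\omega^{[y,x]}W(x)$, where $[y,x]=\sum_i[y_i,x_i]$. Let $L^\perp$ be the annihilator of $L$ for this form. The average of $\omega^{[y,x]}$ over $y\in L^\perp$ is $1$ if $x\in L^{\perp\perp}=L$ and $0$ otherwise. Hence
\[
 \E_L\sigma=\frac1{|L^\perp|}\sum_{y\in L^\perp}W(y)\,\sigma\,W(y)^\dagger,
\]
so $\E_L$ is a channel. The term $y=0$ shows that the support of $\tau=\E_L\sigma$ contains that of $\sigma$. Each $W(y)$ in the sum commutes with $\tau$, so $\Tr\sigma\log\tau=\Tr W(y)\sigma W(y)^\dagger\log\tau$. Averaging over $y$ gives $\Tr\sigma\log\tau=\Tr\tau\log\tau$, which is \eqref{gain}.
\end{proof}

\subsection{Entropy of the projected state}

For every nonempty $A\subseteq\cI$, admissible or not, put
\[
 L_A=\{x\in V^{\cI}:\ x_i/q_i\text{ is the same for all }i\in A\},\qquad \sigma_A=\E_{L_A}\rho.
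\]
A function that is constant on each of two overlapping sets is constant on their union. For such sets, therefore, $L_A\cap L_B=L_{A\cup B}$, and
\begin{equation}\label{merge}
 \E_{L_B}\sigma_A=\sigma_{A\cup B}\qquad\text{whenever }A\cap B\neq\varnothing.
\end{equation}

\begin{proposition}\label{factor}
If $A\in\Ad$, then $\CA_A$ is a state and
\begin{equation}\label{entropy}
 S(\sigma_A)=S(\CA_A)+(|A|-1)\log D+\sum_{i\notin A}S(\rho_i).
\end{equation}
\end{proposition}

\begin{proof}
Put $b_i=q_i/c_A$ and $k=D^{|A|-1}$. Define a linear map $\pi$ by $\pi(w(z))=\bigotimes_{i\in A}w(b_iz)$. Since $\sum_{i\in A}b_i^2=1$, these operators obey the product and adjoint rules in \eqref{weyl}. So $\pi$ is a unital $*$-homomorphism, and is unitarily equivalent to $T\mapsto T\otimes I_k$.

A vector $x$ lies in $L_A$ exactly when $(x_i)_{i\in A}=(b_iz)_{i\in A}$ for some $z\in V$, and this $z$ is unique. Expanding $\rho$ by \eqref{expansion} and using \eqref{convolution}, we get
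\[
 \sigma_A=\bigg(\frac1{D^{|A|}}\sum_{z\in V}\Big(\prod_{i\in A}\Xi_{\rho_i}(b_iz)\Big)\pi(w(z))\bigg)\otimes\bigotimes_{i\notin A}\rho_i
 =\frac{\pi(\CA_A)}{k}\otimes\bigotimes_{i\notin A}\rho_i.
\]
The state $\sigma_A$ is thus unitarily equivalent to $\CA_A\otimes(I_k/k)\otimes\bigotimes_{i\notin A}\rho_i$. Both claims follow.
\end{proof}

\section{Submodularity of quantum convolution entropy}\label{mainsec}

We call a set function $g$ \emph{normalized} if it vanishes on the empty set, \emph{monotone} if it is nondecreasing under inclusion, and \emph{submodular} if $g(J)-g(J\cap J')\ge g(J\cup J')-g(J')$ for all $J,J'$. For submodularity it suffices that each increment $g(J\cup\{j\})-g(J)$, $j\notin J$, be nonincreasing in $J$: add the elements of $J\setminus J'$ one at a time to both $J\cap J'$ and $J'$. A \emph{fractional cover} of $M$ is a family $\cF$ of nonempty subsets of $M$, with weights $\alpha_J\ge0$, such that $\sum_{J\ni j}\alpha_J\ge1$ for each $j\in M$. Terms of weight zero are dropped from all sums.

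\begin{theorem}[{Goodarzi \cite[Theorem 4.1]{Goodarzi}}]\label{main}
For each $R\in\Ad$ there is a normalized, monotone, submodular function $g_R$ on $2^{\cI\setminus R}$ such that
\begin{equation}\label{extension}
 g_R(J)=S(\CA_{R\cup J})-S(\CA_R)\qquad\text{whenever }R\cup J\in\Ad.
\end{equation}
Moreover, let $(\alpha_J)_{J\in\cF}$ be a fractional cover of a nonempty set $M\subseteq\cI\setminus R$. If $R\cup M\in\Ad$, and $R\cup J\in\Ad$ for every $J$ with $\alpha_J>0$, then
\begin{equation}\label{cover}
 S(\CA_{R\cup M})-S(\CA_R)\le\sum_{J\in\cF}\alpha_J\big(S(\CA_{R\cup J})-S(\CA_R)\big).
\end{equation}
No other set needs to be admissible.
\end{theorem}

\begin{proof}
For nonempty $A\subseteq\cI$ and for $J\subseteq\cI\setminus R$, define
\[
 h(A)=S(\sigma_A)-(|A|-1)\log D-\sum_{i\notin A}S(\rho_i),\qquad g_R(J)=h(R\cup J)-h(R).
\]
Then $g_R$ is normalized. By Proposition~\ref{factor}, $h(A)=S(\CA_A)$ for $A\in\Ad$, which gives \eqref{extension}.

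Let $A$ be nonempty and $j\notin A$. By \eqref{merge}, $\sigma_{A\cup\{j\}}$ is a Weyl projection of $\sigma_A$. So \eqref{gain} and the identity $\log D-S(\rho_j)=S(\rho_j\Vert I/D)$ give
\begin{equation}\label{increment}
 h(A\cup\{j\})-h(A)=S(\sigma_A\Vert\sigma_{A\cup\{j\}})-S(\rho_j\Vert I/D).
\end{equation}
We apply data processing to the pair $(\sigma_A,\sigma_{A\cup\{j\}})$ in two ways.

\smallskip
\emph{Monotonicity.} Trace out every register except $j$. This annihilates $W(x)$ unless $x_i=0$ for all $i\ne j$. Every such $x$ lies in $L_A$, while only $x=0$ lies in $L_{A\cup\{j\}}$, because $A$ is nonempty. The pair is therefore sent to $(\rho_j,I/D)$. By \eqref{dpi}, the increment \eqref{increment} is nonnegative. Hence $h$ and $g_R$ are monotone.

\smallskip
\emph{Submodularity.} Let $A\subseteq B\subseteq\cI\setminus\{j\}$. By \eqref{merge}, the channel $\E_{L_B}$ sends the pair to $(\sigma_B,\sigma_{B\cup\{j\}})$. By \eqref{dpi} and \eqref{increment},
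\begin{equation}\label{diminishing}
 h(B\cup\{j\})-h(B)\le h(A\cup\{j\})-h(A).
\end{equation}
Taking $A\supseteq R$ shows that $g_R$ is submodular.

\smallskip
\emph{Fractional covers.} This step is the usual chain-rule argument, as in \cite{MT,Goodarzi}. Order $M$, let $M_j$ be the set of elements preceding $j$, and put $\delta_j=g_R(M_j\cup\{j\})-g_R(M_j)\ge0$. If $J\subseteq M$ is built up in this order, then $j$ is added to a subset of $M_j$, so it contributes at least $\delta_j$ to $g_R(J)$. Thus
\[
 \sum_{J\in\cF}\alpha_J\,g_R(J)\ge\sum_{J\in\cF}\alpha_J\sum_{j\in J}\delta_j\ge\sum_{j\in M}\delta_j=g_R(M),
\]
and \eqref{extension} turns this into \eqref{cover}.
\end{proof}

\section{Entropy inequalities from submodularity}\label{consequences}

In this section $\cI=\{1,2,3\}$, the states $\rho_1,\rho_2,\rho_3$ are arbitrary, and we assume that there is an $s\in\Z_d$ with $2s^2=1$.

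\subsection{Convolutional strong subadditivity and the triangle inequality}

The two conjectures of \cite{BGJRuzsa} follow from the properties of $h$ by the same deduction as in \cite{Goodarzi}.

\begin{corollary}[{\cite[Corollaries 5.3 and 5.4]{Goodarzi}}]
If $2s^2=1$, then
\[
 S(\rho_1\conv_{s,s}\rho_3)+S(\rho_2)\le S(\rho_1\conv_{s,s}\rho_2)+S(\rho_2\conv_{s,s}\rho_3).
\]
If also $l^2+m^2=1$ and $m=ls$, the first term may be replaced by $S\big((\rho_1\conv_{s,s}\rho_3)\conv_{l,m}\rho_2\big)$.
\end{corollary}

\begin{proof}
Let all weights be $1$. By monotonicity and \eqref{diminishing},
\[
 h(\{1,3\})+h(\{2\})\le h(\cI)+h(\{2\})\le h(\{1,2\})+h(\{2,3\}).
\]
Singletons are admissible with root $1$ and pairs with root $1/s$, which gives the first claim. Under the extra hypotheses $3m^2=1$, so $\cI$ is admissible with root $1/m$. By \eqref{convolution} and \eqref{binary}, $\CA_{\cI}=(\rho_1\conv_{s,s}\rho_3)\conv_{l,m}\rho_2$.
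\end{proof}

\subsection{The triangle inequality for differences}

Weyl projections are available for all subspaces, including those that do not come from a common choice of weights. Put $f(L)=S(\E_L\rho)$. Applying $\E_L$ to the pair $(\E_{K+L}\rho,\E_K\rho)$ gives $(\E_L\rho,\E_{K\cap L}\rho)$. So \eqref{dpi} and \eqref{gain} yield
\begin{equation}\label{lattice}
 f(K\cap L)+f(K+L)\le f(K)+f(L),
\end{equation}
an instance of Petz's inequality \cite{Petz}. With \eqref{lattice} in hand, we can follow the classical proof of the entropic Ruzsa triangle inequality \cite{Ruzsa,Tao}.

\begin{corollary}\label{difference}
If $2s^2=1$, then
\[
 S(\rho_1\conv_{s,-s}\rho_3)+S(\rho_2)\le S(\rho_1\conv_{s,-s}\rho_2)+S(\rho_2\conv_{s,-s}\rho_3).
\]
\end{corollary}

\begin{proof}
For $\{i,j,k\}=\cI$, consider the subspaces of $V^{\cI}$
\[
 K_{ij}=\{x_i+x_j=0,\ x_k=0\},\qquad P=\{x_1+x_2+x_3=0\},\qquad Q=\{x_2=0\}.
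\]
The subspaces $K_{12}$ and $K_{23}$ have intersection $0$ and sum $P$. The subspaces $P$ and $Q$ have intersection $K_{13}$ and sum $V^{\cI}$. Adding the two instances of \eqref{lattice} and cancelling $f(P)$ gives
\begin{equation}\label{twice}
 f(0)+f(K_{13})+f(V^{\cI})\le f(K_{12})+f(K_{23})+f(Q).
\end{equation}
Here $f(0)=3\log D$, $f(V^{\cI})=\sum_iS(\rho_i)$, and $f(Q)=S(\rho_1)+S(\rho_3)+\log D$. Also, $\E_{K_{ij}}\rho$ is the state $\sigma_{\{i,j\}}$ formed with $q_i=s$, $q_j=-s$, and with $I/D$ in place of $\rho_k$. Proposition~\ref{factor} therefore gives $f(K_{ij})=S(\rho_i\conv_{s,-s}\rho_j)+2\log D$. Substitute these values in \eqref{twice} and cancel $S(\rho_1)+S(\rho_3)+5\log D$.
\end{proof}

\section{Conclusion}\label{conclusion}

The submodularity theorem comes down to the identity \eqref{increment} and two channels: a partial trace and a Weyl projection. Nonzero weights and a nonempty base block give the merging rule \eqref{merge} and the maximally mixed marginal used for monotonicity. The square condition on the weights enters only in Proposition~\ref{factor}, where it identifies a tensor factor of $\sigma_A$ with a convolution. This is why inadmissible sets need no separate treatment. Corollary~\ref{difference} shows that the same projections can also compare convolutions with incompatible weights. It would be interesting to know which other classical sumset entropy inequalities can be reached from \eqref{lattice}.

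\end{document}
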